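# Thompson Sampling with Rejection Needs $\tilde\Omega(\sqrt T)$ Forced Exploration in Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling (TS) algorithms for the linear quadratic regulator (LQR) commonly reject sampled models outside a known set $\mathcal S$ that contains the true system. The TSAC algorithm of Kargin et al. (2022) also injects input noise for $T_w$ steps. They take $T_w\approx\sqrt T$ in general and $T_w\approx\log T$ when the optimal closed loop is nonsingular. We determine how far this phase can be shortened.

For a fixed union of two boxes, the worst-case regret of TSAC is $\tilde\Theta(T_w+T/(1+T_w))$, so optimal regret requires $T_w=\tilde\Theta(\sqrt T)$. For every fixed stabilizable system with nonzero state matrix, we then find the exact worst-case regret exponent over small Lipschitz rejection sets. With $n$ states, $d$ inputs, a nonsingular closed loop and polylogarithmic exploration, it is $\min\{1,\frac12+\frac{nd}{2(n+4)}\}$. This equals $3/5$ for scalar systems. The guarantee stated for logarithmic exploration therefore needs an additional hypothesis. We show that, locally, convexity or an interior ball condition suffices.

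## 1 Introduction

The optimal regret for controlling an unknown LQR over $T$ steps is $\tilde\Theta(\sqrt T)$. It is attained by optimism (Abbasi-Yadkori and Szepesvári, 2011) and by certainty equivalence with injected noise (Simchowitz and Foster, 2020). TS is attractive because its own randomization is meant to supply the exploration. We ask when it does.

**Forced exploration and its cost:** Abeille and Lazaric (2018) proved $\tilde O(\sqrt T)$ regret for TS on scalar systems. Kargin et al. (2022) treat all dimensions by starting with $T_w$ steps of isotropic input noise. Their general bound uses $T_w=T^{1/2+o(1)}$, and this phase dominates their regret. They state that $T_w=(\log T)^{1+o(1)}$ suffices for a nonsingular optimal closed loop. They leave open whether the resulting polynomial dimension dependence extends to all systems.

**Rejection sampling and its challenges:** TSAC redraws its model until the draw lies in $\mathcal S$, which may be any bounded, uniformly stabilizable set containing the truth. Correct prior knowledge of this kind preserves the regret guarantee of optimism. General compact sets also appear in the Bayesian guarantees for TS (Ouyang et al., 2017; Gagrani et al., 2021). However, TS chooses among models that fit the data in proportion to their *volume*, and rejection changes these volumes.

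**Closed-loop identification in prior works:** Data collected under a gain $K$ reveal only $A+BK$, so a wrong model can confirm itself (Lin et al., 1985; Polderman, 1986). Simchowitz and Foster (2020) use these invisible directions for their minimax lower bound. If $A$ is singular, some invisible directions also preserve the optimal gain (Faradonbeh et al., 2020). Liu (2026) and Vignola et al. (2026) use this geometry to separate logarithmic from square-root regret. Our constructions build on it as well.

**Lower bounds for TS in prior works:** In bandits, TS can suffer from small prior mass (Liu and Li, 2016), high dimension (Zhang and Combes, 2021), or insufficient variance inflation (Hamidi and Bayati, 2020). Here the dimension is fixed, the variance is fully inflated, and the model is correctly specified. We know of no earlier lower bound with exponent above $1/2$ for TS in this LQR setting.

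### Contributions

**1)** We give an explicit union of two boxes on which TSAC has worst-case regret $\tilde\Theta(T_w+T/(1+T_w))$, for every $T_w$ and every large $T$ (Theorem 1).

**2)** Around any stabilizable system with $A_*\ne0$, we construct one Lipschitz set on which every schedule $T_w=T^{\alpha+o(1)}$ with $\alpha\neq1/2$ is polynomially suboptimal (Theorem 2). Neither the system nor the set depends on $T$.

**3)** We prove matching upper bounds, and identify conditions on $\mathcal S$ under which forced exploration is unnecessary (Theorem 3).

**Table 1:** Regret of TS in LQR. The last three rows concern sets of small diameter.

| Work | Rejection set | $T_w$ | Regret |
|---|---|---|---|
| Abeille and Lazaric (2018) | bounded cost and norm, scalar system | $0$ | $\tilde O(\sqrt T)$ |
| Kargin et al. (2022), as stated | arbitrary | $\approx\sqrt T$, or $\approx\log T$ if nonsingular | $\tilde O(\sqrt T)$ |
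| **Theorem 1** | two boxes, worst system | any | $\tilde\Theta(T_w+T/(1+T_w))$ |
| **Corollary 4** | worst Lipschitz set, fixed system | $T^{\alpha+o(1)}$ | exponent $\chi_1(\alpha)$ in (5) |
| **Theorem 3** | convex | any | $\tilde O(T_w+\sqrt T)$ |

## 2 Preliminaries

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|Z\|_V=|ZV^{1/2}|$. The positive constants $c,C$ may change between occurrences. They may depend on the dimensions and other fixed problem data, but not on $t$, $T$ or $T_w$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le C(\log T)^Cb$. Throughout, $T$ is large.

### 2.1 Setting

The system is
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and independent $w_t\sim\mathcal N(0,\sigma_w^2I)$. The cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, where $Q,R\succ0$. We write $\Theta=[A\ B]$ and $z_t=[x_t;u_t]$.

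For a stabilizable $\Theta$, the Riccati solution $P=P(\Theta)$ and optimal gain $K=K(\Theta)$ are characterized by stability of $F=A+BK$ and
$$P=Q+K^\top RK+F^\top PF,\qquad RK+B^\top PF=0.\tag{1}$$
The optimal average cost is $J(\Theta)=\sigma_w^2\operatorname{tr}P(\Theta)$. Stars denote values at $\Theta_*$. Put
$$H=R+B_*^\top P_*B_*,\qquad k=\dim\ker A_*,\qquad r=n-k.$$
By (1), $A=(I+BR^{-1}B^\top P)F$, so $\ker F=\ker A$. The optimal closed loop is thus nonsingular exactly when $k=0$.

**Assumption (local rejection set).** The set $\mathcal S$ is compact, contains $\Theta_*$, and lies in a sufficiently small closed ball $\mathcal B_0$ around a stabilizable system. The center of $\mathcal B_0$ is $\Theta_*$, except in Theorem 1.

On such a ball, $P$ and $K$ are smooth. All matrices $A+BK(\Theta')$ with $\Theta,\Theta'\in\mathcal B_0$ contract by a common factor in the norm given by the Riccati solution of the center. Hence $\mathcal S$ is bounded and $(\kappa,\gamma)$-stabilizable, as Kargin et al. require. In particular, instability plays no part in our lower bounds.

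### 2.2 Regret

The regret and the pseudo-regret are
$$R_T=\sum_{t<T}(c_t-J(\Theta_*)),\qquad \bar R_T=\sum_{t<T}(u_t-K_*x_t)^\top H(u_t-K_*x_t).$$
The Bellman equation gives
$$R_T-\bar R_T=-x_T^\top P_*x_T+\sum_{t<T}\big(2w_t^\top P_*\Theta_*z_t+w_t^\top P_*w_t-J(\Theta_*)\big).$$
For the algorithm below, the sum is a martingale whose increments have bounded variance. Thus $\mathbb E|R_T-\bar R_T|=O(\sqrt T)$. We state results for $\bar R_T$. All upper bounds, and all lower bounds with exponent above $1/2$, transfer to $R_T$.

### 2.3 Learning the System Dynamics

Let $V_t=\mu I+\sum_{s<t}z_sz_s^\top$ and $\hat\Theta_t=(\sum_{s<t}x_{s+1}z_s^\top)V_t^{-1}$. For $\delta\in(0,1)$ and $S\ge\sup_{\mathcal S}|\Theta|$, set
$$\beta_t=\sigma_w\sqrt{2n\log\big(\det(V_t/\mu)^{1/2}/\delta\big)}+\sqrt\mu\,S.$$
With probability at least $1-\delta$,
$$\|\hat\Theta_t-\Theta_*\|_{V_t}\le\beta_t\quad\text{for all }t.\tag{2}$$
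This is the self-normalized bound of Abbasi-Yadkori et al. (2011), applied to the vectorized regression. To cover the choices in Kargin et al., we allow $c\le\mu\lesssim1$, and we allow $\delta/T$ in place of $\delta$ inside $\beta_t$.

## 3 TSAC Framework

Fix an integer $\tau\ge2$ and $\sigma_\nu>0$, and let $0\le T_w\le T$. Kargin et al. take $\tau\approx2\gamma^{-1}\log(2\sqrt2\kappa)$ and $\sigma_\nu^2=2\kappa^2\sigma_w^2$. The update times $\mathcal U$ are the multiples of $\tau$ in $[0,T)$.

> **Algorithm 1: TSAC (Kargin et al., 2022).** For $t=0,\dots,T-1$:
>
> 1. If $t\in\mathcal U$, draw $\tilde\Theta_t=\hat\Theta_t+\beta_t\eta_tV_t^{-1/2}$, where $\eta_t$ has independent standard normal entries. Repeat until $\tilde\Theta_t\in\mathcal S$. If $t\notin\mathcal U$, keep the previous model.
> 2. Apply $u_t=\tilde K_tx_t+\nu_t$ with $\tilde K_t=K(\tilde\Theta_t)$. Here $\nu_t\sim\mathcal N(0,\sigma_\nu^2I)$ for $t<T_w$, and $\nu_t=0$ afterwards.

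The conditional law $\pi_t$ of an accepted draw has density proportional to $\mathbf 1_{\mathcal S}f_t$, where
$$f_t(\Theta)=\exp\big(-\|\Theta-\hat\Theta_t\|_{V_t}^2/(2\beta_t^2)\big).$$
If $\mathcal S$ has no volume near $\Theta_*$, failure is unsurprising. The next definition excludes such examples.

**Definition (thickness).** Let $q\in[1,2]$. The set $\mathcal S$ is *$q$-thick* at $\Theta_*$ if, for some $\Xi$ with $|\Xi|=1$ and some $c_0\in(0,1]$, it contains the convex body
$$\{\Theta_*+\zeta\Xi+Z:\ 0\le\zeta\le c_0,\ Z\perp\Xi,\ |Z|\le c_0\zeta^{1/q}\}.\tag{3}$$

A closed Lipschitz domain is $1$-thick at each of its points. A set containing a closed ball that contains $\Theta_*$ is $2$-thick there. Every $q$-thick set is $1$-thick.

## 4 Theoretical Analysis

Our first example has $n=4$, $d=1$, $Q=I$ and $R=2$. Its center $\Theta_0$ is given by $A_0=e_1e_1^\top$ and $B_0=e_1$. Write $A-A_0=[a\ A']$ with $a\in\mathbb R^4$, and $B-B_0=b$. Define two boxes by
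$$\mathcal S_\pm=\big\{a\in[0,\epsilon]^4,\quad A'\in[-\epsilon,\epsilon]^{4\times3},\quad \pm b\in[-\epsilon,0]\times[0,\epsilon]^3\big\}.\tag{4}$$

**Theorem 1 (two boxes).** *Fix a sufficiently small $\epsilon>0$ and let $\mathcal S=\mathcal S_+\cup\mathcal S_-$. For every large $T$ and every $T_w\le T$, there is $\Theta_*\in\mathcal S$ such that, with probability at least $1-\delta-o(1)$,*
$$\bar R_T\gtrsim T_w+\frac{T}{1+T_w}.$$
*The reverse inequality holds for every $\Theta_*\in\mathcal S$, with the same probability.*

The hard system in Theorem 1 depends on $T$. We next fix the system. Put $\theta=(2-q)/q$ and
$$\rho_q=\begin{cases}\dfrac12+\dfrac{\theta nd}{2(n+4-2k)},&2k<n+4,\\[2mm]1,&\text{otherwise,}\end{cases}\qquad \chi_q(\alpha)=\max\{\alpha,\min\{1-\alpha,\rho_q\}\}.\tag{5}$$
A schedule $T_w(T)$ has *exponent* $\alpha$ if $\log(1+T_w)/\log T\to\alpha$.

**Theorem 2 (lower bound for a fixed system).** *Let $\Theta_*$ be stabilizable with $A_*\ne0$. Let $q=1$, or let $1<q<2$ and $k\ge1$. Every neighborhood of $\Theta_*$ contains a compact Lipschitz domain $\mathcal S$, star-shaped with respect to a ball and $q$-thick at $\Theta_*$, with the following property. For every schedule of exponent $\alpha\in[0,1]$ and every $\chi<\chi_q(\alpha)$,*
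$$\limsup_{T\to\infty}\ \mathbb P(\bar R_T\ge T^{\chi})\ge1-\delta.$$

**Theorem 3 (upper bounds).** *Let $\mathcal S$ be local and $q$-thick at $\Theta_*$, with $q\in[1,2]$. With probability at least $1-\delta-o(1)$:*

*(i) $\bar R_T\lesssim T_w+T/(1+T_w)$.*

*(ii) If $k\le n/2$, then $\bar R_T\lesssim T_w+T^{\rho_q}$.*

*(iii) If $\mathcal S$ is convex, then $\bar R_T\lesssim T_w+\sqrt T$, for every $k$.*

If $n/2<k<n$, then $k\ge2$ and $\rho_1\ge1$, so (i) already matches Theorem 2. This gives a complete answer for $q=1$.

**Corollary 4 (exact exponent).** *For every stabilizable system with $A_*\ne0$, the worst-case regret exponent of TSAC over local Lipschitz rejection sets is $\chi_1(\alpha)$. It equals $1/2$ if and only if $\alpha=1/2$.*

With polylogarithmic exploration, the exponent is $(n+2)/(n+4)$ for nonsingular single-input systems. It is $1$ exactly when $n(d-1)+2k\ge4$.

Singularity matters most when the boundary is nearly smooth at $\Theta_*$. If $k\le n/2$, then $\rho_q\to1/2$ as $q\to2$, and an interior ball gives $\tilde O(\sqrt T)$ regret with no forced exploration. If $n/2+2\le k<n$, the exponent stays at $\max\{\alpha,1-\alpha\}$ for every $q<2$.

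### 4.1 Prior Analysis of TSAC and the Role of Rejection

For $k=0$ and $\alpha=0$, Theorem 2 contradicts the second assertion of the regret theorem of Kargin et al., in the generality in which it is stated. Their proof lower-bounds the probability of an optimistic draw, meaning one with $J(\tilde\Theta_t)\le J(\Theta_*)$. Their Section 5.1 evaluates this probability *before* rejection. This gives a valid lower bound if the optimistic draws being counted lie in $\mathcal S$, which their assumption does not ensure. In our instances the fraction of optimistic draws is polynomially small (Appendix C.4). Our examples do not contradict their claim for a fixed interior point of $\mathcal S$.

A lack of optimism does not itself imply large regret, as Abeille et al. (2025) showed for linear bandits. Theorem 3(iii), for instance, makes no use of optimistic draws. It also shows that replacing the set in Theorem 2 by its convex hull restores the optimal rate. The failure is caused by giving the algorithm additional correct information.

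### 4.2 Details of the Analysis

Define
$$\Delta=B-B_*,\qquad E_K(\Theta)=A-A_*+\Delta K,\qquad E(\Theta)=E_{K(\Theta)}(\Theta).$$
A model with $E(\Theta)=0$ predicts the true dynamics exactly under its own gain. Also let
$$D_t(\Theta)=\|\Theta-\Theta_*\|_{V_t},\qquad \phi_t(\Theta)=\big|V_t^{-1/2}[I;K(\Theta)]\big|^2,\qquad\bar\phi_t=\int\phi_t\,d\pi_t.$$
By Cauchy–Schwarz,
$$|E_{K(\Theta')}(\Theta)|^2\le D_t(\Theta)^2\,\phi_t(\Theta').\tag{6}$$

Let $X_t=\mu I+\sum_{s<t}x_sx_s^\top$ and $\bar K_t=(\sum_{s<t}u_sx_s^\top)X_t^{-1}$. Let $W_t\succeq\mu I$ be the Schur complement of $X_t$ in $V_t$. Block elimination gives
$$\begin{aligned}\|[Z_A\ Z_B]\|_{V_t}^2&=\|Z_A+Z_B\bar K_t\|_{X_t}^2+\|Z_B\|_{W_t}^2,\\ \phi_t(\Theta)&=\operatorname{tr}X_t^{-1}+|W_t^{-1/2}(K(\Theta)-\bar K_t)|^2.\end{aligned}\tag{7}$$

The next lemma, proved in Appendix A, contains all the probability estimates we need.

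**Lemma 5 (good event).** *Let $\mathcal S$ be local and $1$-thick at $\Theta_*$. Let $\psi:\mathcal S\to[0,1]$ be measurable and deterministic, possibly depending on $T$. There is $L\lesssim1$ such that the following hold for all $t\le T$, with probability at least $1-\delta-o(1)$.*

*(a) Inequality (2) holds, $|z_t|+|\nu_t|+\beta_t\lesssim1$, and $|\sum_{s<t}\nu_sx_s^\top|\lesssim\sqrt t$.*

*(b) If $t\ge C\log T$, then $ctI\preceq\sum_{s<t}x_sx_s^\top\preceq CtI$. Also $\lambda_{\min}(V_t)\gtrsim1+\min(t,T_w)$ and $\bar R_T\ge cT_w-C\log T$.*

*(c) For $t\in\mathcal U$, the set $\mathcal C_t=\{\Theta\in\mathcal S:D_t(\Theta)\le L\}$ contains $\tilde\Theta_t$ and satisfies $\pi_t(\mathcal C_t)\ge1-T^{-2}$.*

*(d) $\sum_{s\in\mathcal U}\bar\phi_s\lesssim1$ and $\sum_{s<T}|E(\tilde\Theta_s)|^2\lesssim1$.*

*(e) $\sum_{s\in\mathcal U,\,s<t}\psi(\tilde\Theta_s)\le2\sum_{s\in\mathcal U,\,s<t}\int\psi\,d\pi_s+\log T$.*

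*The estimates depend on $(\mathcal S,\Theta_*)$ only through $\mathcal B_0$ and $c_0$. Those in (b) do not depend on $c_0$.*

We work on this event from now on. For $t\ge1$ it gives $t\lesssim\lambda_{\min}(X_t)\le\|V_t\|\lesssim t$ and $|\bar K_t|\lesssim1$. By (2), $f_t\ge c$ wherever $D_t\le1$, while $f_t\le1$ everywhere. Hence, for $\mathcal A,\mathcal G\subseteq\mathcal S$,
$$\sup_{\mathcal G}D_t\le1\quad\Longrightarrow\quad\frac{\pi_t(\mathcal A)}{\pi_t(\mathcal G)}\le C\,\frac{\operatorname{vol}\mathcal A}{\operatorname{vol}\mathcal G}.\tag{8}$$

All three theorems rest on (8). For intuition, consider a scalar system and a model with $E=0$ at distance $\varrho$ from the truth. Shape $\mathcal S$ so that the well-fitting region near this model has about $1/\varrho$ times the area of the one near the truth. A fraction $\varrho$ of the draws then tries the correct gain. Each such draw supplies evidence of order $\varrho^4$ against the wrong model. Escape takes $T\approx\varrho^{-5}$ steps and costs $T\varrho^2=T^{3/5}$. Appendices C and D give the proofs in all dimensions.

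## 5 Proof of the Two-Box Bound

For the upper bound, Lemma 5(b,c) gives $|\tilde\Theta_t-\Theta_*|^2\lesssim1/(1+\min(t,T_w))$. Since $K$ is Lipschitz,
$$\bar R_T\lesssim T_w+\sum_{t<T}|\tilde K_t-K_*|^2\lesssim T_w+\frac T{1+T_w}.\tag{9}$$
This also proves Theorem 3(i). The bound is uniform over (4), because a box is $1$-thick at all its points with a common $c_0$.

### 5.1 The Hard System

From (1), $P(\Theta_0)=\operatorname{diag}(2,1,1,1)$ and $K_0:=K(\Theta_0)=-\frac12e_1^\top$. For a parameter $\varrho\in(0,\epsilon]$, take
$$\Theta_*=\Theta_0+\varrho\,e_1[-K_0\ \ 1]\in\mathcal S_-.$$
All constants below are independent of $\varrho$. The scalar Riccati equation for the first coordinate gives $K_*=K_0-\frac\varrho4e_1^\top+O(\varrho^2)$. Moreover,
$$E_{K_0}(\Theta)=[a-b/2\ \ A'],\qquad D_t(\Theta_0)^2=\varrho^2\big(\tfrac54\mu+\Gamma_t\big),\tag{10}$$
where $\Gamma_t=\sum_{s<t}|u_s-K_0x_s|^2$.

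### 5.2 Draws from $\mathcal S_+$ Barely Explore

Every model with $b_1=0$, $a=b/2$ and $A'=0$ satisfies (1) with the same $P$, $K$ and $F$ as $\Theta_0$. Its optimal gain is therefore $K_0$.

On $\mathcal S_+$ we have $a_1\ge0\ge b_1$, so $|a_1|+|b_1|/2=|a_1-b_1/2|$. Each $\Theta\in\mathcal S_+$ is thus within $C|E_{K_0}(\Theta)|$ of a model with gain $K_0$. It follows that
$$|K(\Theta)-K_0|\le C|E_{K_0}(\Theta)|\le C|E(\Theta)|+C\epsilon|K(\Theta)-K_0|.$$
For small $\epsilon$ the last term is absorbed. Lemma 5(d) then gives
$$\sum_{t<T:\ \tilde\Theta_t\in\mathcal S_+}|\tilde K_t-K_0|^2\lesssim1.\tag{11}$$

### 5.3 Draws from $\mathcal S_-$ Are Rare

We have
$$(\bar K_t-K_0)X_t=\sum_{s<t}(\tilde K_s-K_0)x_sx_s^\top+\sum_{s<t}\nu_sx_s^\top-\mu K_0.$$
By Lemma 5(a,b), $|\bar K_t-K_0|\le C\epsilon+\tilde O(t^{-1/2})$, with $C$ independent of $\epsilon$. So there is $t_1\lesssim1$ such that the first entry of $\bar K_t$ lies in $[-3/4,-1/4]$ for $t\ge t_1$.

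Fix an update time $t\ge t_1$ with $D_t(\Theta_0)\le1/2$. Use the volume-preserving coordinates $(Z,b)$, where $Z=A-A_0+b\bar K_t$. Note that $W_t$ is a scalar.

On $\mathcal C_t$, (7) gives $|Z|\lesssim t^{-1/2}$ and $|b|\lesssim W_t^{-1/2}$. On $\mathcal S_-$, for $i=2,3,4$, both terms of $Z_{i1}=a_i+b_i(\bar K_t)_1$ are nonnegative. This forces $|b_i|\lesssim t^{-1/2}$. Hence
$$\operatorname{vol}(\mathcal C_t\cap\mathcal S_-)\lesssim t^{-8}\,t^{-3/2}\,W_t^{-1/2}.$$

Now let $\zeta=c\|X_t\|^{-1/2}$. Let $\mathcal G$ consist of the models with all entries of $Z$ in $[\zeta,2\zeta]$, with $b_1\in[-\zeta,0]$, and with $b_2,b_3,b_4\in[0,cW_t^{-1/2}]$. These models have $a\ge0$. For small $c$, they lie in $\mathcal S_+$ and satisfy $\|\Theta-\Theta_0\|_{V_t}\le1/2$. Thus $D_t\le1$ on $\mathcal G$, and
$$\operatorname{vol}\mathcal G\gtrsim t^{-8}\,t^{-1/2}\,W_t^{-3/2}.$$

By (8), $\pi_t(\mathcal C_t\cap\mathcal S_-)\lesssim W_t/t$. On $\mathcal C_t$ we also have $|K(\Theta)-K_0|^2\le C|\Theta-\Theta_0|^2\lesssim1/W_t$. The factors of $W_t$ cancel:
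$$\int_{\mathcal S_-}|K(\Theta)-K_0|^2\,d\pi_t\lesssim\frac1t.\tag{12}$$

### 5.4 Final Bound

Apply Lemma 5(e) with $\psi=c\mathbf 1_{\mathcal S_-}|K-K_0|^2$. If $D_s(\Theta_0)\le1/2$ for all $s<t$, then (11) and (12) give $\sum_{s<t}|\tilde K_s-K_0|^2\lesssim1$. Consequently $\Gamma_t\le\Lambda(1+T_w)$, for a deterministic $\Lambda\lesssim1$ independent of $\varrho$. We may assume $\Lambda\ge\epsilon^{-2}$. Choose
$$\varrho^2=\frac1{5\mu+4\Lambda(1+T_w)}.$$
Then (10) gives $D_t(\Theta_0)\le1/2$. By induction, $\Gamma_T\le\Lambda(1+T_w)$. Therefore
$$\bar R_T\ge c\sum_{t<T}|(K_0-K_*)x_t|^2-C\Gamma_T\ge cT\varrho^2-C\Lambda(1+T_w).$$
Lemma 5(b) also gives $T_w\lesssim1+\bar R_T$. Together these yield $T_w+T/(1+T_w)\lesssim1+\bar R_T$. The left side is at least $\sqrt T$, so the additive $1$ can be dropped. ∎

**Remark.** Moving $\Theta_*$ by $T^{-2}$ changes the law of the trajectory by $o(1)$ in total variation, and changes $\bar R_T$ by $o(1)$ on the good event. The hard system in Theorem 1 can therefore be taken controllable and interior to $\mathcal S$.

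## 6 Conclusion and Future Directions

Under the assumptions of Kargin et al., the $\sqrt T$ exploration phase of TSAC cannot be shortened by any polynomial factor. This holds for singular and nonsingular closed loops alike. Locally, a convex rejection set needs no forced exploration, while a union of two boxes can need the full amount.

Our lower bounds use chosen sets, with the truth on or near the boundary. They do not cover the set of *all* bounded $(\kappa,\gamma)$-stabilizable systems. They also do not show that the prefactor $(n+d)^{n+d}$ in the bound of Kargin et al. is necessary. For $1<q<2$, our exponents match when $1\le k\le n/2$, or when $1\le k<n$ and $\rho_q\ge1$. We leave the remaining cases open.

# Appendix

Appendix A proves Lemma 5. Appendix B develops local coordinates for the set of models. Appendices C and D prove Theorems 2 and 3.

## A The Good Event, Proof of Lemma 5

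We use the following small-ball fact. A real Gaussian with any mean and standard deviation $\sigma$ has absolute value at least $\sigma/2$ with probability at least $1/2$.

**(a)** With probability $1-o(1)$, all noise vectors have norm $O(\sqrt{\log T})$. The common contraction gives the same bound for $z_t$, and hence $\beta_t\lesssim1$. The bound on $\sum\nu_sx_s^\top$ is Azuma's inequality after truncation at this level.

**(b)** Let $s\in\mathcal U$ and condition on the history through $u_s$. Then $x_{s+1}$ is Gaussian with covariance $\sigma_w^2I$. Since $\tau\ge2$, the gain is unchanged at time $s+1$. So if $s+1<T_w$, then $z_{s+1}$ is conditionally Gaussian with covariance at least $cI$.

For a fixed unit vector $v$, the small-ball fact and Azuma's inequality give $\sum_{s<t}(v^\top x_s)^2\ge ct$, except with probability $Ce^{-ct}$. Take a union bound over $t\ge C\log T$ and a $1/T$-net of the sphere. Part (a) extends the bound to all $v$. The same argument for $z_s$ bounds $\lambda_{\min}(V_t)$ when $\min(t,T_w)\ge C\log T$. Otherwise use $V_t\succeq\mu I$. Applied to a coordinate of $u_s-K_*x_s$ for $s<T_w$, the argument gives the bound on $\bar R_T$.

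Finally, contraction gives $\sum_{s<t}|x_s|^2\le C\sum_{s<t}(|w_s|^2+|\nu_s|^2)$. By a chi-squared tail bound, this is at most $Ct$ for all $t\ge C\log T$.

**(c)** Let $m=n(n+d)$, and suppose (a) holds for the data preceding the draw at time $t$. The part of $\mathcal S$ within distance $1/T$ of $\Theta_*$ has volume at least $cT^{-m}$, and $D_t\le1$ there. Hence $\int_{\mathcal S}f_t\ge cT^{-m}$. Outside $\mathcal C_t$,
$$f_t\le\exp\big(-(L/\beta_t-1)^2/2\big)\le T^{-m-3}$$
for a suitable $L\lesssim1$. So $\pi_t(\mathcal S\setminus\mathcal C_t)\le T^{-2}$. A union bound covers all draws.

**(d)** We use the elliptical potential argument. For $t\in\mathcal U$,
$$\log\det V_{t+\tau}-\log\det V_t\ge\log\big(1+|V_t^{-1/2}z_{t+1}|^2\big).$$
Given the history through $u_t$ and given $\nu_{t+1}$, the vector $V_t^{-1/2}z_{t+1}$ is a constant plus $Gw_t$, where $|G|^2=\phi_t(\tilde\Theta_t)\le C$. Apply the small-ball fact along the top singular direction of $G$. It shows that the right side has conditional mean at least $c\phi_t(\tilde\Theta_t)$. Summing and using Jensen's inequality,
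$$\mathbb E\sum_{t\in\mathcal U}\bar\phi_t=\mathbb E\sum_{t\in\mathcal U}\phi_t(\tilde\Theta_t)\le C\,\mathbb E\log\det(V_{T+\tau}/\mu)\le C\log T.$$
By Markov's inequality, both sums are at most $\log^2T$ with probability $1-o(1)$. The bound on $\sum|E(\tilde\Theta_s)|^2$ follows from (6) and (c).

**(e)** For $y\in[0,1]$ we have $e^y\le1+2y$. Hence $\exp\sum_s\big(\psi(\tilde\Theta_s)-2\int\psi\,d\pi_s\big)$ is a supermartingale along update times. Its maximum exceeds $T$ with probability at most $1/T$. ∎

## B Local Geometry of the Optimal Gain

Let $M(\Theta)=P(\Theta)(A+BK(\Theta))$, so that $\ker M_*=\ker A_*$. Let the columns of $U\in\mathbb R^{n\times r}$ and $U'\in\mathbb R^{n\times k}$ be orthonormal bases of $(\ker M_*)^\perp$ and $\ker M_*^\top$.

Given a basis $g_1,\dots,g_d$ of $\mathbb R^d$ that is orthonormal for $H$, write
$$\Delta^{(i)}=\Delta g_i,\qquad K^{(i)}=g_i^\top HK,\qquad u^{(i)}=g_i^\top Hu.$$
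Then $\Delta K=\sum_i\Delta^{(i)}K^{(i)}$ and $\Delta u=\sum_i\Delta^{(i)}u^{(i)}$. Below, $K$, $E$, $M$ and $\Delta$ are evaluated at $\Theta$.

**Lemma 6.** *For small $\mathcal B_0$, the following hold uniformly over $\Theta\in\mathcal B_0$ and all such bases.*

*(i) The matrix $\Delta^\top M$ is a Lipschitz function of $(K,E)$, and*
$$\big|(K-K_*)^{(i)}+\Delta^{(i)\top}M_*\big|\le C\big(|\Theta-\Theta_*|\,|K-K_*|+|E|\big).\tag{13}$$

*(ii) If $v\in\ker A_*$ is a unit vector, then $|Kv|\le C|E|$.*

*(iii) For every $\mathcal I\subseteq\{1,\dots,d\}$, the map*
$$\Psi_{\mathcal I}(\Theta)=\Big(E,\ \big(K^{(i)}U,\ \Delta^{(i)\top}U'\big)_{i\in\mathcal I},\ \big(\Delta^{(i)}\big)_{i\notin\mathcal I}\Big)$$
*is bi-Lipschitz, and its image contains a ball around $\Psi_{\mathcal I}(\Theta_*)$.*

*(iv) For every $K'\in K(\mathcal B_0)$, we have $|K-K_*|^2\le C\big(|K'-K_*|^2+|E|+|E_{K'}(\Theta)|\big)$.*

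**Proof.** (i) The closed loop of $\Theta$ is $F=A_*+B_*K+E$. By the first equation in (1), $P$ is a smooth function $\mathsf P(K,E)$. So $M=PF$ is a smooth function of $(K,E)$ as well. The second equation in (1) reads
$$\Delta^\top M=-RK-B_*^\top M,$$
which proves the first claim.

The gain $K_*$ minimizes $\mathsf P(\cdot,0)$ in the semidefinite order, so $P=P_*+O(|K-K_*|^2+|E|)$. Also $RK+B_*^\top P_*(A_*+B_*K)=H(K-K_*)$. Therefore
$$H(K-K_*)+\Delta^\top M=O(|K-K_*|^2+|E|).$$
Substituting $M=M_*+O(|K-K_*|+|E|)$ gives (13).

(ii) Multiplying the second equation in (1) by $v$ gives $(R+B^\top PB_*)Kv=-B^\top PEv$. The matrix on the left is close to $H$.

(iii) Suppose the derivative of $\Psi_{\mathcal I}$ at $\Theta_*$ vanishes in a direction $[\dot A\ \dot B]$. Then $\dot A+\dot BK_*=0$, and (13) gives $\dot K^{(i)}=-(\dot Bg_i)^\top M_*$. The map $y\mapsto(y^\top M_*U,\ y^\top U')$ is injective. Hence $\dot B=0$, and then $\dot A=0$. The inverse function theorem applies, and it does so uniformly because the set of bases is compact.

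(iv) Optimality of $K$ for $\Theta$ gives $\operatorname{tr}\mathsf P(K,E)\le\operatorname{tr}\mathsf P(K',E_{K'}(\Theta))$. The function $\mathsf P$ is Lipschitz in its second argument. With $F_K=A_*+B_*K$, the Bellman equation gives
$$\mathsf P(K,0)-P_*=\sum_{l\ge0}(F_K^l)^\top(K-K_*)^\top H(K-K_*)F_K^l.$$
The trace of this matrix lies between $c|K-K_*|^2$ and $C|K-K_*|^2$, which proves the claim. ∎

## C Lower Bound for a Fixed System, Proof of Theorem 2

Fix any $H$-orthonormal basis. The constants in this appendix do not depend on the scale $\varrho$ or the index $j$ introduced below.

### C.1 Construction of the Set

**Self-confirming models.** Since $A_*\ne0$, there is a unit vector $p$ in the range of $M_*$. It satisfies $p^\top M_*\ne0$ and $p^\top U'=0$. For small $\varrho$, the chart $\Psi_\emptyset$ gives a model $\Theta_\varrho$ with
$$E=0,\qquad\Delta^{(1)}=\varrho p,\qquad\Delta^{(i)}=0\quad(i\ge2).$$
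Write $K_\varrho=K(\Theta_\varrho)$. By (13), $c\varrho\le|K_\varrho-K_*|\le C\varrho$. By Lemma 6(ii), $K_\varrho$ vanishes on $\ker A_*$.

**The region at the truth.** Choose a unit vector $v\in\mathbb R^n$, with $v\in\ker A_*$ if $q>1$. Let $\mathcal T$ be the body (3) with $\Xi=[vv^\top\ 0]$ and small $c_0$. For a point of $\mathcal T$ at height $\zeta$, we have $v^\top E_K(\Theta)v=\zeta+v^\top\Delta Kv$.

If $q=1$, the last term has absolute value at most $\zeta/2$ for all $K\in K(\mathcal B_0)$. If $q>1$, then $K_\varrho v=0$ and $|K(\Theta)v|\le C|E(\Theta)|$. In both cases,
$$|\Theta-\Theta_*|^q\le C\zeta\le C\min\{|E(\Theta)|,|E_{K_\varrho}(\Theta)|\}\quad\text{on }\mathcal T.\tag{14}$$

**Cells.** Let $1\le\lambda\le1/\varrho$ and $0<\zeta\le\varrho^2$. In the chart $\Psi_{\{1,\dots,d\}}$, define the cell $\mathcal G(\zeta)$ by
$$\begin{gathered}|E-\zeta vv^\top|\le\zeta/2,\qquad|(K-K_\varrho)^{(1)}U|\le\frac\zeta{\lambda\varrho},\qquad|\Delta^{(1)\top}U'|\le\varrho,\\ |(K-K_\varrho)^{(i)}U|\le\sqrt\zeta,\qquad|\Delta^{(i)\top}U'|\le\sqrt\zeta\qquad(i\ge2).\end{gathered}$$
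By Lemma 6(iii), the cell lies within $C\varrho$ of $\Theta_*$, and
$$\operatorname{vol}\mathcal G(\zeta)\ge c\,\zeta^{n^2}\Big(\frac\zeta{\lambda\varrho}\Big)^r\varrho^k\,\zeta^{n(d-1)/2}.\tag{15}$$
On the cell we have
$$|(K-K_\varrho)^{(1)}|\le\frac{C\zeta}{\lambda\varrho},\qquad|K-K_\varrho|\le C\sqrt\zeta,\qquad|\Delta^{(i)}|\le C\sqrt\zeta\ \ (i\ge2),\qquad|E_{K_\varrho}|\le C\zeta.\tag{16}$$

The first two bounds follow from the definition and Lemma 6(ii). For the third, compare $\Theta$ with $\Theta_\varrho$ in Lemma 6(i) to get $|\Delta^{(i)\top}M|\le C\sqrt\zeta$. Then use that $y\mapsto(y^\top M,y^\top U')$ is bounded below near $\Theta_*$. The fourth follows from $|\Delta^{(1)}|\le C\varrho$ and
$$E_{K_\varrho}=E-\sum_i\Delta^{(i)}(K-K_\varrho)^{(i)}.$$

**The set.** Let $\mathcal B\subset\mathcal T$ be the closed ball with center $\Theta_*+\frac{c_0}2\Xi$ and radius $c_0^2/8$. Choose $\varrho_2$ sufficiently small compared with $c_0^2$. For $j\ge2$ put
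$$\varrho_{j+1}=\exp(-\varrho_j^{-j}),\qquad\lambda_j=\varrho_j^{-1/j}.$$
Consider the cells with parameters $(\varrho_j,\lambda_j)$ and heights $\zeta\in[\varrho_j^j,\varrho_j^2]$. Let $\mathcal S_j$ be the union of all segments from a point of these cells to a point of $\mathcal B$. Define
$$\mathcal S=\mathcal T\cup\bigcup_{j\ge2}\mathcal S_j.$$

Each $\mathcal S_j$ is compact and lies within $C\varrho_j$ of $\mathcal T$, so $\mathcal S$ is compact. It has diameter $O(c_0)$ and is $q$-thick at $\Theta_*$. It is a union of convex sets containing $\mathcal B$, so it is star-shaped with respect to $\mathcal B$. Bounded domains that are star-shaped with respect to a ball have Lipschitz boundary (Maz'ya, 2011, §1.1.8).

Let $h(\Theta)=v^\top E(\Theta)v$. Its derivative at $\Theta_*$ along $\Xi$ is $1$. Every segment above has direction within $O(c_0)$ of $\Xi$, so $h$ increases along it at rate at least $1/2$. If $\Theta$ lies on a segment starting at $\Theta'\in\mathcal G(\zeta)$, then
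$$|E(\Theta)|\ge h(\Theta)\ge\tfrac12(\zeta+|\Theta-\Theta'|).$$
With (16) and the Lipschitz continuity of $K$, this gives, on $\mathcal S_j$,
$$|E|\ge\tfrac12\varrho_j^j,\qquad|(K-K_{\varrho_j})^{(1)}|\le\frac{C|E|}{\lambda_j\varrho_j},\qquad|K-K_{\varrho_j}|^2\le C|E|.\tag{17}$$

### C.2 Choice of Horizons

Lemma 5(b) handles $\chi<\alpha$, and hence the whole case $\alpha\ge1/2$. We may therefore assume $1/2<\chi<\min\{1-\alpha,\rho_q\}$. Fix $a>4$ with
$$\chi<1-2/a<\min\{1-\alpha,\rho_q\}.$$
For large $j$, take $\varrho=\varrho_j$, $\lambda=\lambda_j$ and $T=\lfloor\varrho^{-a}\rfloor$. Then $\lambda=T^{o(1)}$, and $\lambda$ eventually exceeds every power of $\log T$.

The affine function
$$G(y)=\tfrac14\big[(n+4-2k)(y-4)-\theta nd\,y\big]$$
is negative at $4$ because $q<2$. It is negative at $a$ by (5) and the choice of $a$. Also $a\alpha<2$. Put $C_1=n^2+2r+n(d-1)/2$. We can therefore fix $\eta\in(0,1)$ so small that, for large $j$,
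$$T_w\le\varrho^{-2+\eta},\qquad G\le-(C_1+3)\eta\ \text{ on }[4-2\eta,a].\tag{18}$$

Let $\mathcal A=\mathcal S\setminus(\mathcal S_2\cup\dots\cup\mathcal S_j)$. On $\mathcal S_l$ with $l<j$, (17) gives $|E|\ge1/(2\log(1/\varrho))\gtrsim1$. Combined with (17) on $\mathcal S_j$, this yields
$$|(K-K_\varrho)^{(1)}|\lesssim\frac{|E|}{\lambda\varrho},\qquad|K-K_\varrho|^2\lesssim|E|\qquad\text{on }\mathcal S\setminus\mathcal A.\tag{19}$$
The set $\mathcal A$ lies within $C\varrho_{j+1}\le1/T$ of $\mathcal T$. By (14),
$$|\Theta-\Theta_*|^2\le|\Theta-\Theta_*|^q\le C\min\{|E|,|E_{K_\varrho}|\}+C/T\qquad\text{on }\mathcal A.\tag{20}$$

### C.3 Draws from $\mathcal A$ Are Rare

Let $N=\varrho^{-4+2\eta}$, and let $N_t$ count the draws from $\mathcal A$ before time $t$. We prove by induction that $N_t\le2N$ for all $t\le T$. This is clear for $t\le N+1$. Suppose it holds up to some $t\ge N$.

**Exploration so far.** By (20), Cauchy–Schwarz and Lemma 5(d),
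$$\sum_{s<t:\ \tilde\Theta_s\in\mathcal A}|\tilde K_s-K_\varrho|^2\lesssim N\varrho^2+\sqrt N+1\lesssim\varrho^{-2+\eta}.$$
The injected noise contributes $\tilde O(T_w)$, which obeys the same bound by (18). For the other draws use (19) and Lemma 5(d). Since $\varrho^{-2+\eta}\le\min\{(\lambda\varrho)^{-2},\sqrt t\}$, we obtain
$$\sum_{s<t}|(u_s-K_\varrho x_s)^{(1)}|^2\lesssim(\lambda\varrho)^{-2},\qquad\sum_{s<t}|u_s-K_\varrho x_s|^2\lesssim\sqrt t.\tag{21}$$

**A large cell fits the data.** For every model,
$$(\Theta-\Theta_*)z_s=E_{K_\varrho}(\Theta)x_s+\sum_i\Delta^{(i)}(u_s-K_\varrho x_s)^{(i)}.\tag{22}$$
Take $\zeta=\varrho^\eta t^{-1/2}$. It lies in $[\varrho^j,\varrho^2]$ for large $j$, so $\mathcal G(\zeta)\subset\mathcal S$. On this cell, (16), (21) and (22) give
$$D_t^2\lesssim\varrho^2+t\zeta^2+\varrho^2(\lambda\varrho)^{-2}+\zeta\sqrt t=\varrho^2+\varrho^{2\eta}+\lambda^{-2}+\varrho^\eta.$$
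The right side decays faster than any power of $1/\log T$. So $D_t\le1$ on $\mathcal G(\zeta)$.

**Little of $\mathcal A$ fits the data.** Let $\Theta\in\mathcal A\cap\mathcal C_t$ and $\xi=|E_{K_\varrho}(\Theta)|$. By Lemma 5(b) and (20)–(22),
$$t\xi^2\lesssim1+|\Delta|^2\sqrt t\lesssim1+\xi\sqrt t.$$
Thus $\xi\lesssim t^{-1/2}$, and (20) gives $|\Delta|\lesssim t^{-1/(2q)}$. The map $\Theta\mapsto(E_{K_\varrho},\Delta)$ preserves volume, so
$$\operatorname{vol}(\mathcal A\cap\mathcal C_t)\lesssim t^{-n^2/2-nd/(2q)}.$$

**Comparison.** Suppose $t$ is an update time, and write $t=\varrho^{-y}$ with $y\in[4-2\eta,a]$. Use (8), (15), $\lambda\le\varrho^{-\eta}$ and then (18):
$$\pi_t(\mathcal A\cap\mathcal C_t)\lesssim\varrho^{-C_1\eta}\,t^{-\theta nd/4}\,(t\varrho^4)^{(r-k)/4}=\frac{\varrho^{-4-C_1\eta-G(y)}}t\le\frac{\varrho^\eta N}t.$$
The same bound holds at all update times in $[N,t]$. There are at most $N/\tau+1$ earlier updates. Lemma 5(c,e) with $\psi=\mathbf 1_{\mathcal A}$ now gives
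$$N_{t+1}\le2(N/\tau+1)+\tilde O(\varrho^\eta N+1)\le2N.$$
This completes the induction.

### C.4 Final Bound

Inequality (21) holds at $t=T$. By Lemma 5(b),
$$\bar R_T\ge cT|K_\varrho-K_*|^2-\tilde O(\sqrt T)\ge cT^{1-2/a}-\tilde O(\sqrt T)\ge T^\chi$$
for all large $j$. This proves Theorem 2. ∎

The same estimates count the optimistic draws. The proof of Lemma 6(iv) shows that $J(\Theta)\le J(\Theta_*)$ implies $|K-K_*|^2\le C|E|$. Outside $\mathcal A$, (19) then forces $|E|\gtrsim\varrho^2$. By Lemma 5(d) and $N_T\le2N$, only $\tilde O(\varrho^{-4})=\tilde O(T^{4/a})$ draws are optimistic.

## D Regret Upper Bounds, Proof of Theorem 3

Part (i) is (9). Let $\rho=\rho_q$ in part (ii) and $\rho=1/2$ in part (iii).

### D.1 Reduction to Regular Times

Call an update time $t\ge1$ *regular* if $\bar\phi_t\le L'/t$. By Lemma 5(d), we can choose $L'\lesssim1$ so that every interval $[t'/4,t']$ with $4\tau\le t'<T$ contains a regular time. At a regular time, put
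$$\mathcal M=\{\Theta\in\mathcal C_t:\phi_t(\Theta)\le4\bar\phi_t\}.$$
Markov's inequality gives $\pi_t(\mathcal M)\ge1/2$. We will show that
$$\text{some }\Theta^\circ\in\mathcal M\text{ has gain }K^\circ\text{ with }|K^\circ-K_*|^2\lesssim t^{\rho-1}.\tag{23}$$

This suffices. Given an update time $t'\ge4\tau$, take a regular $t\in[t'/4,t']$. Since $D_t\le D_{t'}$, (6) gives $|E_{K^\circ}(\tilde\Theta_{t'})|\lesssim t^{-1/2}$. By Lemma 6(iv),
$$|\tilde K_{t'}-K_*|^2\lesssim(t')^{\rho-1}+|E(\tilde\Theta_{t'})|.$$
Summing with Lemma 5(d) and the first inequality in (9) gives $\bar R_T\lesssim T_w+T^\rho$.

To prove (23), choose the $H$-orthonormal basis so that $W_t=\sum_i\omega_ig_ig_i^\top$. Then $\|\Delta\|_{W_t}^2=\sum_i\omega_i|\Delta^{(i)}|^2$ and $|W_t^{-1/2}K|^2=\sum_i|K^{(i)}|^2/\omega_i$. By (6) and (7),
$$|(K-\bar K_t)^{(i)}|^2\le\omega_i\phi_t\ \text{ on }\mathcal S,\qquad|\Delta^{(i)}|^2\lesssim1/\omega_i\ \text{ and }\ |E|^2\lesssim\phi_t\ \text{ on }\mathcal C_t.\tag{24}$$

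### D.2 Thick Sets

Let $\mathcal I=\{i:\omega_i\le\sqrt t\}$ and $y_i=\sqrt t/\omega_i$. In the chart $\Psi_{\mathcal I}$, (24) gives
$$\operatorname{vol}\mathcal M\lesssim t^{-n^2/2}\prod_{i\in\mathcal I}(\omega_i/t)^{r/2}\omega_i^{-k/2}\prod_{i\notin\mathcal I}\omega_i^{-n/2}.$$

With $\zeta=c\|V_t\|^{-1/2}$, define
$$\mathcal G=\big\{\Theta_*+\zeta\Xi+Z:\ \|Z\|_{V_t}\le\tfrac12,\ |Z|\le c\zeta^{1/q},\ \langle Z,\Xi\rangle\ge0\big\}.$$
For small $c$, this set lies in the body (3) and satisfies $D_t\le1$. The last constraint halves the volume of a symmetric set. By (7) and $|\bar K_t|\lesssim1$,
$$\operatorname{vol}\mathcal G\gtrsim t^{-n^2/2}\prod_i\min\{t^{-1/(2q)},\omega_i^{-1/2}\}^n.$$
In the ratio of the two volumes, an index $i\in\mathcal I$ contributes $t^{\theta n/4}y_i^{-(r-k)/2}$. Any other index contributes at most $t^{\theta n/4}$. By (8),
$$\frac1{\pi_t(\mathcal G)}\lesssim t^{\theta nd/4}\prod_{i\in\mathcal I}y_i^{-(r-k)/2}.\tag{25}$$
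Every factor in the last product is at most $1$, because $r\ge k$.

Take any $\Theta^\circ\in\mathcal M$, and let $i$ maximize $|(K^\circ-K_*)^{(i)}|$. For small $\mathcal B_0$, the first error term in (13) can be absorbed. With (24), this gives
$$|K^\circ-K_*|^2\lesssim1/\omega_i+1/t.$$
If $i\notin\mathcal I$, then (23) follows.

Suppose $i\in\mathcal I$. Some $\Theta^\dagger\in\mathcal G$ has $\phi_t(\Theta^\dagger)\le\bar\phi_t/\pi_t(\mathcal G)$. Its gain is within $\tilde O(t^{-1/4})$ of $K_*$. Applying (24) to both $\Theta^\circ$ and $\Theta^\dagger$ gives
$$|K^\circ-K_*|^2\lesssim t^{-1/2}+\frac{\omega_i}{t\,\pi_t(\mathcal G)}.$$
Combining the last two displays with (25),
$$\sqrt t\,|K^\circ-K_*|^2\lesssim1+\min\big\{y_i,\ t^{\theta nd/4}y_i^{-1-(r-k)/2}\big\}\le1+t^{\frac{\theta nd}{2(4+r-k)}}.$$
Since $4+r-k=n+4-2k$, this is (23).

### D.3 Convex Sets

For $\Theta\in\mathcal S$, let $\Theta'=(\Theta+\Theta_*)/2\in\mathcal S$. Log-concavity of $f_t$ and (2) give
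$$f_t(\Theta')\ge\sqrt{f_t(\Theta)f_t(\Theta_*)}\ge e^{-1/4}f_t(\Theta).$$
A change of variables yields $\int\phi_t(\Theta')\,\pi_t(d\Theta)\le C\bar\phi_t$. So some $\Theta^\circ\in\mathcal M$ has a midpoint $\Theta'\in\mathcal C_t$ with $\phi_t(\Theta')\lesssim1/t$.

Let $K'=K(\Theta')$ and $\xi=|K^\circ-K_*|+|K'-K_*|$, and let $\Delta$ refer to $\Theta^\circ$. Write $\epsilon_0$ for the radius of $\mathcal B_0$. By (13) and (24), up to errors of size $C\epsilon_0\xi+\tilde O(t^{-1/2})$,
$$(K^\circ-K_*)^{(i)}=-\Delta^{(i)\top}M_*,\qquad(K'-K_*)^{(i)}=-\tfrac12\Delta^{(i)\top}M_*.$$

If $\omega_i>\sqrt t$, then (24) gives $|\Delta^{(i)}|\lesssim t^{-1/4}$. If $\omega_i\le\sqrt t$, then (24) gives $|(K^\circ-K')^{(i)}|\lesssim t^{-1/4}$, and we subtract the two equations. In either case,
$$|\Delta^{(i)\top}M_*|\le C\epsilon_0\xi+\tilde O(t^{-1/4}).$$
Summing over $i$ gives $\xi\le C\epsilon_0\xi+\tilde O(t^{-1/4})$. For small $\epsilon_0$ we conclude that $\xi\lesssim t^{-1/4}$, which is (23) with $\rho=1/2$. ∎
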